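\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,microtype,tabularx}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathfrak{C}}

\title{Complementary Feature Domains: Contribution Stability Follows from One Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Oladunni and Ganiyu-Adewumi proved that, for bounded Lipschitz utility, the effect of recoding on a representation's predictive contribution is controlled by Hausdorff distances between sets of attainable actions. We give a simpler proof of their theorem with the same hypotheses and constants. A difference of optimal utilities equals both the sup--inf and the inf--sup of the pairwise utility differences. Substituting the Lipschitz condition into this identity produces both directed terms of the Hausdorff distance at once. No action is selected, no infimum is approximated, and no step is repeated with the sets exchanged. A four-state example attains every bound in the theorem.
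\end{abstract}

\section{Introduction}
An invertible recoding keeps all the information in a representation, but a restricted learner may use the new coordinates better or worse than the old ones. When several representations are fused, recoding can therefore change what each adds to the others. The main theorem of Oladunni and Ganiyu-Adewumi on Complementary Feature Domains (CFD) limits this change \cite[Theorem~1]{cfd}. It gives
\begin{equation}
\Gamma_g(i\mid S)\leq L\left[\varepsilon_g(S\cup\{i\})+\varepsilon_g(S)\right],
\label{eq:mainbound}
\end{equation}
where $\Gamma_g(i\mid S)$ is the absolute change in the contribution of representation $i$ to coalition $S$, $L$ is a Lipschitz constant of the utility, and $\varepsilon_g$ is a Hausdorff distance between the actions attainable before and after recoding.

The underlying comparison of optimal values is standard, as those authors note. Papi and Sbaraglia prove it for compact constraint sets \cite[Proposition~2.1]{papi}. Reem, Reich, and De Pierro prove it without compactness or metric axioms \cite[Theorem~3.1]{reem}. Taylor, Precup, and Panangaden use a Hausdorff comparison of actions to bound value differences in Markov decision processes \cite{taylor}. Baldan \emph{et al.} show that the Hausdorff distance between finite sets is the largest gap between their maxima under a nonexpansive function \cite[Example~4.13]{baldan}.

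The proofs in \cite{cfd,papi,reem} proceed by matching. They take a point of one set, find an almost nearest point of the other, remove the approximation error, and repeat in the opposite direction. We replace this procedure with an identity that writes the utility change in the same form as the distance that bounds it. The theorem remains that of \cite{cfd}. Our contribution is the simplified derivation, which uses none of the results cited above, and an example showing that the constants are optimal.

\section{Coalition Values and Contributions}
We use the setting of \cite{cfd}. A random source $Z$ determines a target $Y$ and representations $D_i=\phi_i(Z)$ for $i\in[m]$. Put $\Phi=(\phi_i)_{i\in[m]}$ and $D_S=(D_i)_{i\in S}$. Componentwise bijections $g_i$ give the recoded system $g\Phi$, in which coalition $S$ observes $g_S(D_S)=(g_i(D_i))_{i\in S}$.

Actions lie in a metric space $(\mathcal Q,d)$. The utility $u$ is bounded, and for all $y,q,q'$,
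\begin{equation}
|u(y,q')-u(y,q)|\leq L\,d(q,q').
\label{eq:lip}
\end{equation}
Coalition $S$ has a nonempty family of decision rules $\A_S$ before recoding and a nonempty family $\B_S$ afterward. Its attainable random actions form the sets
\begin{align*}
\cH_S&=\{a(D_S):a\in\A_S\},\\
\cH^g_S&=\{b(g_S(D_S)):b\in\B_S\}.
\end{align*}
Writing $J(Q)=\E\,u(Y,Q)$, the coalition values are
\begin{equation*}
V^*_{\Phi,\A}(S)=\sup_{Q\in\cH_S}J(Q),\quad
V^*_{g\Phi,\B}(S)=\sup_{Q'\in\cH^g_S}J(Q').
\end{equation*}
Both are finite because $u$ is bounded. Neither has to be attained.

In either system, the contribution of $i\notin S$ in context $S$ is
\begin{equation*}
\Delta^*(i\mid S)=V^*(S\cup\{i\})-V^*(S).
\end{equation*}
The contribution system $\cC^*$ is the vector of these numbers over all such pairs $(i,S)$.

\section{Contribution Defect and Stability}
Define the coalition response and the contribution defect by
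\begin{align*}
E_g(S)&=V^*_{g\Phi,\B}(S)-V^*_{\Phi,\A}(S),\\
\Gamma_g(i\mid S)&=\left|\Delta^*_{g\Phi,\B}(i\mid S)-\Delta^*_{\Phi,\A}(i\mid S)\right|.
\end{align*}
The compatibility error is $\varepsilon_g(S)=\max\{\varepsilon^-_g(S),\varepsilon^+_g(S)\}$, where
\begin{align*}
\varepsilon^-_g(S)&=\sup_{Q\in\cH_S}\,\inf_{Q'\in\cH^g_S}\E\,d(Q,Q'),\\
\varepsilon^+_g(S)&=\sup_{Q'\in\cH^g_S}\,\inf_{Q\in\cH_S}\E\,d(Q,Q').
\end{align*}
We suppress the dependence on $\A$ and $\B$. As these definitions require, the integrands are taken to be measurable. Expected distances may be infinite, and $0\cdot\infty=0$.

\begin{theorem}[Approximate representation--realization invariance \cite{cfd}]
\label{thm:main}
Every coalition $S$ satisfies
\begin{equation}
|E_g(S)|\leq L\varepsilon_g(S).
\label{eq:coalitionbound}
\end{equation}
Moreover, \eqref{eq:mainbound} holds whenever $i\notin S$, and
\begin{equation}
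\|\cC^*(g\Phi,\B)-\cC^*(\Phi,\A)\|_\infty\leq2L\max_S\varepsilon_g(S).
\label{eq:systembound}
\end{equation}
\end{theorem}

\begin{proof}
Let $Q$ range over $\cH_S$ and $Q'$ over $\cH^g_S$. By definition, $E_g(S)=\sup_{Q'}J(Q')+\inf_Q[-J(Q)]$. Finite constants pass through suprema and infima, so
\begin{equation}
\begin{aligned}
E_g(S)&=\inf_Q\sup_{Q'}\,[J(Q')-J(Q)]\\
&=\sup_{Q'}\inf_Q\,[J(Q')-J(Q)].
\end{aligned}
\label{eq:identity}
\end{equation}
By \eqref{eq:lip}, the bracket lies between $-L\,\E\,d(Q,Q')$ and $L\,\E\,d(Q,Q')$. Inserting these bounds in the first and second lines, respectively, gives
\begin{equation}
-L\varepsilon^-_g(S)\leq E_g(S)\leq L\varepsilon^+_g(S),
\label{eq:signed}
\end{equation}
and hence \eqref{eq:coalitionbound}. Since $\Gamma_g(i\mid S)=|E_g(S\cup\{i\})-E_g(S)|$, the triangle inequality gives \eqref{eq:mainbound}. Maximizing over $(i,S)$ gives \eqref{eq:systembound}.
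\end{proof}

\begin{corollary}[Closure and restoration \cite{cfd}]
The two contribution systems agree when all compatibility errors vanish. Along any sequence of families $(\A_k,\B_k)$ whose largest compatibility error tends to zero, the largest contribution defect also tends to zero.
\end{corollary}

\begin{proof}
Apply \eqref{eq:systembound}, whose constant does not depend on the families.
\end{proof}

Identity \eqref{eq:identity} needs no minimax theorem, because each term in the bracket involves only one variable. It also explains the two halves of the Hausdorff distance: they come from the two orders of optimization. By \eqref{eq:signed}, $\varepsilon^-_g$ limits the utility lost through recoding, and $\varepsilon^+_g$ limits the utility gained.

\section{Relation to Existing Stability Arguments}
Table~\ref{tab:position} compares proofs of the optimal-value estimate behind \eqref{eq:coalitionbound}. Taking expectations in \eqref{eq:lip} and applying the final triangle inequality are steps that we share with \cite{cfd}. The simplification concerns everything between them.

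\begin{table}[t]
\caption{Steps used to compare the two optimal values.}
\label{tab:position}
\centering
\footnotesize
\begin{tabularx}{\columnwidth}{@{}l>{\raggedright\arraybackslash}Xll@{}}
\toprule
Proof & Points selected & Limit & Opposite sign\\
\midrule
\cite{papi} & Two maximizers and a partner for each & Yes & Second matching\\
\cite{reem} & A near-maximizer and a partner & Yes & Sets exchanged\\
\cite{cfd} & A partner for each action & Implicit & Sets exchanged\\
Folklore & None & No & Sets exchanged\\
\textbf{Here} & None & No & Same identity\\
\bottomrule
\end{tabularx}
\end{table}

The simplest alternative known to us is a folklore streamlining of the matching proof. It derives the auxiliary inequality
\begin{equation*}
J(Q')\leq V^*_{\Phi,\A}(S)+L\,\E\,d(Q,Q'),
\end{equation*}
takes an infimum over $Q$ and a supremum over $Q'$, rearranges, and then exchanges the sets. This already avoids the limit. Starting from \eqref{eq:identity} also removes the auxiliary inequality and the exchange, leaving a substitution of the hypothesis into an exact formula.

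The earlier proofs are short, so the saving is modest, particularly over the folklore version. We claim no priority for the elementary identity \eqref{eq:identity}. We also recall max--min estimates for differences of maxima from the work on lax bisimulation metrics originating in \cite{taylor}, which is the closest precedent for the idea that we know. Here the signed difference is kept, so the relation is an equality in both orders and requires no maximizer.

\section{Sharpness Stress Test}
The substitution in the proof loses nothing in the worst case. This remains true when the learner is held fixed and larger coalitions retain the rules of smaller ones.

\begin{proposition}[All three bounds are attained]
There is a four-state system with $m=2$, $L=1$, and $\A=\B$ in which \eqref{eq:coalitionbound} is an equality for every $S$, and
\begin{equation*}
\Gamma_g(2\mid\{1\})=\varepsilon_g(\{1,2\})+\varepsilon_g(\{1\})=2\max_S\varepsilon_g(S)=1.
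\end{equation*}
\end{proposition}

\begin{proof}
Let $Y$ and $N$ be independent fair bits, and put $D_1=D_2=Z=(Y,N)$. Give $\mathcal Q=\{0,1,\bot\}$ the discrete metric and let $u(y,q)=\mathbf 1\{q=y\}$, so that $L=1$. Let $\A_S=\B_S$ consist of the constant rule $\bot$ and, for each $j\in S$, the rule that returns the second bit of input $j$. Recode by the bijections
\begin{equation*}
g_1(y,n)=(n,1-y),\qquad g_2(y,n)=(n,y).
\end{equation*}
Table~\ref{tab:sharp} lists the resulting action sets. The utilities are $J(\bot)=J(1-Y)=0$, $J(N)=1/2$, and $J(Y)=1$. The expected distance from $N$ to each of $Y$ and $1-Y$ is $1/2$, and that from $\bot$ to any other action is $1$. These values give the last two columns of the table. In particular, $\Gamma_g(2\mid\{1\})=|1/2-(-1/2)|=1$.
\end{proof}

\begin{table}[t]
\caption{Exact responses and errors in the four-state example.}
\label{tab:sharp}
\centering
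\small
\begin{tabular}{lllrr}
\toprule
$S$ & $\cH_S$ & $\cH^g_S$ & $E_g(S)$ & $\varepsilon_g(S)$\\
\midrule
$\varnothing$ & $\{\bot\}$ & $\{\bot\}$ & $0$ & $0$\\
$\{1\}$ & $\{\bot,N\}$ & $\{\bot,1-Y\}$ & $-1/2$ & $1/2$\\
$\{2\}$ & $\{\bot,N\}$ & $\{\bot,Y\}$ & $1/2$ & $1/2$\\
$\{1,2\}$ & $\{\bot,N\}$ & $\{\bot,1-Y,Y\}$ & $1/2$ & $1/2$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion and Conclusion}
A coalition response and its compatibility error are built from the same nested optimizations, applied to utility differences in one case and to action distances in the other. The Lipschitz condition compares the two term by term. This proves the CFD stability theorem for arbitrary nonempty realization families, with no compactness, convexity, or attainment assumption. The factor $2$ in the system bound cannot be reduced, because one recoding can hurt a coalition while helping its extension by the same amount.

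\begin{thebibliography}{9}
\footnotesize

\bibitem{cfd}
T.~Oladunni and F.~Ganiyu-Adewumi, ``Complementary feature domains: Information preservation does not imply predictive-contribution preservation,'' arXiv preprint, Oct. 2026.

\bibitem{papi}
M.~Papi and S.~Sbaraglia, ``Lipschitzian estimates in discrete-time constrained stochastic optimal control,'' arXiv:math/0206037, 2002.

\bibitem{reem}
D.~Reem, S.~Reich, and A.~De~Pierro, ``Stability of the optimal values under small perturbations of the constraint set,'' arXiv:1902.02363, 2019.

\bibitem{taylor}
J.~J. Taylor, D.~Precup, and P.~Panangaden, ``Bounding performance loss in approximate MDP homomorphisms,'' in \emph{Advances in Neural Information Processing Systems 21}, 2008, pp.~1649--1656.

\bibitem{baldan}
P.~Baldan, F.~Bonchi, H.~Kerstan, and B.~K\"onig, ``Behavioral metrics via functor lifting,'' arXiv:1410.3385, 2014.

\end{thebibliography}
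\end{document}
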